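# A cubic barrier for the singular value test of community numbers in directed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The numbers $K_s$ and $K_r$ of sender and receiver communities in a directed network can be estimated by fitting ever larger stochastic co-block models until the largest singular value of a normalized residual matrix is close to 2. Qing (2025) states that this test rejects every underfitted model once $n\delta_n^2\gg K_{\max}^2$, where $n$ is the network size and $\delta_n$ the community separation. We determine the separation that the test needs. Consider balanced models with edge probabilities bounded away from 0 and 1, with $K_{\min}\ge\max(2,\log_2K_{\max})$ and $K_{\max}^2\log n\ll n$. The statistic diverges for all such models and all underfitted labelings in the search if and only if $n\delta_n^2\gg K_sK_rK_{\min}$. The obstruction is that a community can be dissolved among many others, which spreads its signal over many singular directions. Spectral clustering with exact $k$-means can itself do this. We construct models, with $K_s\asymp K_r$ growing like a small power of $n$ and $n\delta_n^2\asymp K_{\max}^3$, in which it recovers every label at the true community numbers, yet the sequential estimator with its default threshold stops too early. Hence the quadratic condition does not suffice for consistency.

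## 1. Introduction

A node in a directed network both sends and receives edges, and the two roles may be organized differently. The stochastic co-block model (ScBM) of Rohe et al. (2016) allows for this by giving the nodes two partitions, into $K_s$ sender communities and $K_r$ receiver communities. Most methods for recovering the partitions take these two numbers as input, so the numbers must be estimated first.

A common approach is sequential goodness-of-fit testing. For undirected networks, Bickel and Sarkar (2016) and Lei (2016) based such tests on extreme eigenvalues of a residual matrix, and Hu et al. (2026) refined the null theory for a growing number of communities. Watanabe and Suzuki (2021) developed a related test for latent block models, while Yang et al. (2026) select the two numbers by cross-validation. For ScBM, Qing (2025) proposed the statistic $\hat T_n=\sigma_1(\hat R)-2$ and two sequential estimators built on it, DiGoF and RDiGoF.

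A sequential estimator must reject every underfitted candidate that it meets. Three sufficient conditions for the divergence of the statistic have been stated. Lei (2016, Theorem 3.3) requires $n\delta_n^2\gg K^4$ for undirected networks with $K$ communities. Qing (2025, Theorem 2) requires only $n\delta_n^2\gg K_{\max}^2$. The multi-layer result of Qing (2026, Theorem 2), specialized to one layer, requires constant separation and $n\gg K_{\max}^3$. To our knowledge, none of these exponents has been shown to be necessary.

The difficulty is that an underfitted labeling need not merge whole communities. It may cut them into pieces. Lei's proof allows for this and pays a factor $K$ on each side of the matrix. Jin et al. (2023) avoid it, for a different test, by proving a non-splitting property of their clustering method. We find the exact cost of splitting and show that spectral clustering can incur it. The paper makes three contributions.

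- We bound the statistic from below, simultaneously over labelings. For balanced models with edge probabilities bounded away from 0 and 1, it diverges on the underfitted candidates of the search when $n\delta_n^2\gg K_sK_r(r+\log K_{\max})$, where $r\le K_{\min}$ is the rank of the block matrix. Under these assumptions, Lei's exponent improves from 4 to 3.
- For $K_{\max}\le2^{K_{\min}}$ and $K_{\max}^2\log n\ll n$, we construct models and labelings that attain this bound up to constants, for any number of missing communities up to $K_{\min}/2$.
- We construct models that meet every assumption of Qing (2025), with $n\delta_n^2\asymp K_{\max}^3$, on which DiGoF and RDiGoF undercount. Both are run with that paper's spectral clustering (using exact $k$-means) and its default thresholds. Thus Theorems 2 and 3 of that paper do not hold as stated when the community numbers grow.

## 2. Model formulation and problem statement

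### 2.1. Stochastic co-block model and residual matrix

**Definition 1 (ScBM).** Let $g^s\in\{1,\dots,K_s\}^n$, $g^r\in\{1,\dots,K_r\}^n$ and $B\in[0,1]^{K_s\times K_r}$. Put $\Theta(i,j)=B(g^s(i),g^r(j))$ for all $i,j$. The adjacency matrix $A$ has zero diagonal and independent entries $A(i,j)\sim\mathrm{Bernoulli}(\Theta(i,j))$ for $i\ne j$.

Let $K_{\min}$ and $K_{\max}\ge2$ be the smaller and the larger of $K_s,K_r$, and let $r=\operatorname{rank}B$. The separation $\delta_n$ is the smallest $\ell_\infty$ distance between two rows or between two columns of $B$. We set
$$\lambda_n=\frac{n\delta_n^2}{K_sK_r}.$$

A *labeling* $h$ of type $(k_s,k_r)$ divides the rows into at most $k_s$ classes and the columns into at most $k_r$ classes. Let $P$ and $Q$ be the orthogonal projections that average over the row classes and the column classes. The fitted matrix is $\hat\Theta=PAQ$. The residual matrix and test statistic of Qing (2025) are
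$$\hat R(i,j)=\frac{A(i,j)-\hat\Theta(i,j)}{\sqrt{(n-1)\hat\Theta(i,j)(1-\hat\Theta(i,j))}}\quad(i\ne j),\qquad\hat T_n(h)=\sigma_1(\hat R)-2,\tag{1}$$
with $\hat R(i,i)=0$ and $0/0=0$.

### 2.2. Core problem: power for every labeling

The *deficit* of a type $(k_s,k_r)$ is $d=\max(K_s-k_s,K_r-k_r,0)$. The type is *underfitted* if $d\ge1$.

**Definition 2 (Uniform power).** The test has uniform power in a sequence of models if $\min_h\hat T_n(h)\to\infty$ in probability. The minimum is over all labelings of underfitted types with $k_s+k_r\le K_s+K_r$.

These types include every candidate that the sequential search visits before the true pair. Uniform power is therefore a guarantee that holds whichever community detection method is used. We ask how large $\delta_n$ must be for it to hold, and whether spectral clustering needs less.

### 2.3. Theoretical assumptions

**Assumption 1.** The entries of $B$ lie in $[\eta,1-\eta]$ for a constant $\eta>0$.

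**Assumption 2.** For a constant $c_0>0$, sender communities have at least $c_0n/K_s$ nodes and receiver communities have at least $c_0n/K_r$ nodes.

**Assumption 3.** $K_{\max}^2\log n/n\to0$.

**Assumption 4.** $n\delta_n^2/K_{\max}^2\to\infty$.

These are exactly the assumptions of Qing (2025), where the last two are stated as one. "Balanced" refers to Assumption 2 throughout.

## 3. Power of the goodness-of-fit test

### 3.1. A lower bound for the test statistic

**Theorem 1.** *Under Assumptions 1 and 2 there is a constant $C$, depending only on $\eta$, such that the following holds with probability tending to one. For every type with $k_sk_r\le n$ and deficit $d$, and every labeling of that type,*
$$\sigma_1(\hat R)\ge\frac{c_0\sqrt{d\lambda_n}-C\sqrt{\log(2k_sk_r)}}{\sqrt{2r}}.$$

Under Assumptions 1–3, the test therefore has uniform power when $\lambda_n\gg r+\log K_{\max}$.

*Proof intuition.* Each missing community contributes at least order $\lambda_n$ to the squared Frobenius norm of the scaled bias, which has rank at most $2r$. The entrywise normalization in (1) can increase the rank. We avoid that loss by taking the inner product of $\hat R$ with the unnormalized bias.

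### 3.2. Dissolved communities and sharpness of the bound

The factor $\sqrt r$ cannot be removed, even for a very simple block matrix.

**Example 1.** Let $K_s=K$ and $K_r=K+1$ satisfy Assumption 3, with community sizes as equal as possible. Let $B(k,l)=p+\delta\,\mathbb 1\{k=l\}$ for constants $0<p<p+\delta<1$. This is the form of $B$ in the simulations of Qing (2025). Cut the last receiver community into $K$ nearly equal pieces and add one piece to each other receiver community. We say that this *guest* community is *dissolved* among $K$ *hosts*.

The bias now lives on $K$ rectangles that share no row or column, so its spectral norm is that of a single rectangle. The resulting labeling of type $(K,K)$ has
$$\hat T_n\le C\sqrt{n/K^3}+o_P(1).$$
Together with Theorem 1, this shows that uniform power holds exactly when $K=o(n^{1/3})$. Assumptions 1–4 allow $K$ to be almost $n^{1/2}$.

**Theorem 2.** *Let $2\le K_s\le K_r\le2^{K_s}$ satisfy Assumption 3. Let $1\le d\le K_s/2$ be an integer and $0<\delta\le1/2$, both possibly depending on $n$. There is an ScBM with $\eta=1/4$, community sizes as equal as possible and $\delta_n=\delta$, together with a nonrandom labeling $h$ of type $(K_s,K_r-d)$, such that*
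$$\hat T_n(h)\le C\sqrt{\frac{d\lambda_n}{K_s}}+O_P\Big(\sqrt{\frac{K_sK_r}{n}}\Big),$$
*where $C$ is an absolute constant.*

The case $K_s>K_r$ follows by transposition. In this range, the worst-case value of the statistic at deficit $d$ is thus of order $\sqrt{d\lambda_n/K_{\min}}$ whenever that quantity is large.

**Corollary 1.** *Fix sequences $K_s,K_r$ that satisfy Assumption 3.*

1. *Let $K_{\min}\ge2$, $K_{\max}\le2^{K_{\min}}$ and $0<\delta_n\le1/2$. The test has uniform power in every sequence of models with these parameters that satisfies Assumptions 1 and 2 if and only if*
$$\frac{n\delta_n^2}{K_sK_rK_{\min}}\to\infty.\tag{2}$$
2. *If $K_{\min}^2=O(K_{\max})$, then Assumptions 1, 2 and 4 imply uniform power. If $K_{\min}^2/K_{\max}\to\infty$, they do not.*

**Remark 1.** The proof of Theorem 2 in Qing (2025) infers from the pigeonhole principle that some estimated class contains two whole communities. The labeling in Example 1 has no such class. Corollary 1 confirms that theorem's conclusion, on the candidates of Definition 2, when the community numbers are bounded or very unequal.

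**Remark 2 (Undirected networks).** Theorem 1 also holds for the undirected model and the residual matrix $\tilde A$ of Lei (2016). Under Assumptions 1 and 2, $\sigma_1(\tilde A)$ therefore diverges for every underfitted labeling once $n\delta_n^2\gg K^3$. Conversely, let $B(k,l)=1/4+\delta\,\mathbb 1\{k=l<K\}$ with $\delta\le1/2$ and nearly equal community sizes, and dissolve the last community. Under Assumption 3 this gives $\sigma_1(\tilde A)\le2+C\sqrt{n\delta^2/K^3}+o_P(1)$. So the exponent 3 is sharp there too.

## 4. Sequential estimation of community numbers

### 4.1. The sequential algorithms and their estimation error

DiGoF lists the pairs with entries at most $\sqrt{n/\log n}$ by increasing $k_s+k_r$, breaking ties by increasing $k_s$. At each pair it obtains labels from a community detection method $\mathcal M$. It returns the first pair with $\hat T_n<t_n$, where the default threshold is $t_n=n^{-1/5}$.

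RDiGoF treats $(1,1)$ in the same way. After that, it returns the first pair at which the absolute ratio of the previous statistic to the current one exceeds a threshold $\tau$.

**Theorem 3.** *Let Assumptions 1–3 hold and let $\sqrt{K_sK_r/n}\ll t_n\le1$. Suppose that, at the true pair, $\mathcal M$ recovers both partitions exactly with probability tending to one. Then, with probability tending to one, the output of DiGoF satisfies*
$$|\hat K_s-K_s|+|\hat K_r-K_r|\le C\,\frac{r+\log K_{\max}}{\lambda_n},$$
*where $C$ depends only on $\eta$ and $c_0$.*

Under these hypotheses DiGoF is consistent when $\lambda_n\gg r+\log K_{\max}$. Assumption 4 makes the bound $o(K_{\min})$, so it does ensure $\hat K_s/K_s\to1$ and $\hat K_r/K_r\to1$.

### 4.2. Spectral clustering can dissolve a community

The labelings in Theorem 2 were chosen by hand, so one might hope that a sensible method never produces them. At a pair $(k_s,k_r)$, Algorithm 1 of Qing (2025) computes the leading $\min(k_s,k_r)$ left and right singular vectors $U$ and $V$ of $A$. It then applies $k$-means to the rows of $U$ with $k_s$ clusters, and to the rows of $V$ with $k_r$ clusters. We call this *spectral clustering*, and take $k$-means to return any global minimizer.

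**Theorem 4.** *For every $\varepsilon\in(0,1/4)$ there are $\kappa>0$ and a sequence of ScBMs, defined for infinitely many $n$, that satisfy Assumptions 1–4 and have*
$$K_s=2m+1,\quad K_r=5m+1,\quad m\asymp n^\kappa,\quad r=K_s,\quad n\delta_n^2=(1+o(1))K_s^3/32.$$
*In these models the following hold with probability tending to one.*

1. *At $(K_s,K_r)$, spectral clustering recovers both partitions exactly.*
2. *At $(K_s,K_r-1)$, spectral clustering gives $\hat T_n<n^{-\varepsilon}$.*
3. *With spectral clustering, DiGoF with $t_n=n^{-\varepsilon}$ and RDiGoF with any fixed $\tau$ both return a pair with $\hat K_s+\hat K_r<K_s+K_r$.*

Taking $\varepsilon=1/5$ covers the default threshold. The ratio in (2) tends to a positive constant here, so even for spectral clustering it is not enough that this ratio stay away from zero. The consistency theorem for RDiGoF in Qing (2025) assumes fixed community numbers and separation. Part 3 shows that it cannot be extended to Assumptions 1–4.

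*Proof intuition.* Each host differs from the guest in a strong direction, which determines $\delta_n$, and in a weak direction. Further *anchor* communities give the strong directions much larger singular values than the weak ones. The rows of $V$ are scaled by inverse singular values, so $k$-means sees almost only the weak directions. There the guest is equidistant from all hosts, and noise decides where each guest node goes.

These labels depend on the noise. To reach the precision $n^{-\varepsilon}$, we show that they lie in a small family determined by block sums of $A$, and then resample those sums.

## 5. Conclusion

In the range of Corollary 1, the singular value test needs $n\delta_n^2\gg K_sK_rK_{\min}$ to diverge on all underfitted labelings. Spectral clustering can attain this worst case. The barrier belongs to the procedure, and we make no claim that other estimators face it.

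The constants $\kappa$ and $c_0$ in Theorem 4 are small and have not been optimized. For constant separation, our examples use prescribed labels. Whether spectral clustering attains the barrier in that regime is open, as is the corresponding threshold for maximum likelihood labels.

## Appendix A. Proofs for the goodness-of-fit test

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the spectral, Frobenius and largest-entry norms, $|\cdot|$ for the Euclidean norm, and $\circ$ for the entrywise product. "W.h.p." means with probability tending to one. Put
$$w(t)=(t(1-t))^{-1/2}\ge2,\qquad N=\sqrt{n-1}\,\hat R,\qquad M=\Theta-P\Theta Q.$$

The union bound over labelings below is the one used in graphon estimation (Gao et al., 2015). Comparing Frobenius and spectral norms through the rank is standard in spectral clustering (Lei and Rinaldo, 2015).

### Proof of Theorem 1

We may assume $d\ge1$ and $\delta_n>0$.

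**Step 1: The bias.** Suppose $d=K_r-k_r$; the other case is symmetric. Columns of $\Theta$ from different communities are at least $\rho=\delta_n\sqrt{c_0n/K_s}$ apart. The open balls of radius $\rho/2$ around the $K_r$ distinct columns are therefore disjoint. Since $\Theta Q$ has at most $k_r$ distinct columns, at least $d$ of these balls contain none of them. As $M(I-Q)=\Theta(I-Q)$, we get
$$\|M\|_F^2\ge\|\Theta-\Theta Q\|_F^2\ge d\,\frac{c_0n}{K_r}\,\frac{\rho^2}{4}=\frac{c_0^2}{4}\,dn\lambda_n.\tag{3}$$
Only the separation on the deficient side was used.

**Step 2: The noise.** For a fixed matrix $X$ with $\|X\|_F=1$, Hoeffding's inequality gives $\mathbb P(\langle A-\mathbb EA,X\rangle>t)\le e^{-t^2}$. The unit sphere of a fixed subspace of dimension at most $n$ has a $1/2$-net of size at most $5^n$. Hence the projection of $A-\mathbb EA$ on that subspace has Frobenius norm at most $2\sqrt{n\log5+x}$, except with probability $e^{-x}$.

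For each labeling, apply this to two subspaces of dimension at most $k_sk_r$: the space $\mathcal L$ of matrices that are constant on its blocks, and $\{W\circ M:W\in\mathcal L\}$. Take $x=\nu^2$, where $\nu=\sqrt{n\log(2k_sk_r)}$. There are at most $(k_sk_r)^n$ labelings of each type, so the total failure probability is at most $2n^22^{-n}$.

Let $F=A-\Theta$. Since $\|\mathbb EA-\Theta\|_F\le\sqrt n$, w.h.p. every labeling satisfies
$$\|\hat\Theta-P\Theta Q\|_F\le C\nu,\qquad|\langle F,W\circ M\rangle|\le C\nu\|W\circ M\|_F\quad\text{for all }W\in\mathcal L.\tag{4}$$

**Step 3: The normalization.** Call a block bad if $\hat\Theta\notin[\eta/2,1-\eta/2]$ on it. The entries of $P\Theta Q$ lie in $[\eta,1-\eta]$, so by (4) the bad blocks contain at most $C\nu^2$ entries in total.

Define $W\in\mathcal L$ to be $2$ on bad blocks and $w(\hat\Theta)$ elsewhere, so that $2\le W\le C$. On a block with $\ell$ entries and mean $t$, we have $\sum(A(i,j)-t)^2=\ell t(1-t)$. Thus both $N$ and $2(A-\hat\Theta)$ have squared Frobenius norm at most $\ell$ on that block. Outside the bad blocks, $N$ and $W\circ(A-\hat\Theta)$ differ only on the diagonal. Therefore
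$$\|N-W\circ(A-\hat\Theta)\|_F\le C\nu.$$

**Step 4: Conclusion.** Write $A-\hat\Theta=M+F-(\hat\Theta-P\Theta Q)$. The matrix $W\circ(\hat\Theta-P\Theta Q)$ lies in $\mathcal L$, and $M$ is orthogonal to $\mathcal L$. Using (4) and Step 3,
$$\langle N,M\rangle\ge\langle W\circ M,M\rangle-C\nu\|M\|_F\ge2\|M\|_F^2-C\nu\|M\|_F.$$
Since $M$ has rank at most $2r$, we also have $\langle N,M\rangle\le\sqrt{2r}\,\|N\|\,\|M\|_F$. Divide by $\sqrt{2rn}\,\|M\|_F$ and apply (3). ∎

### Proof of Theorem 2 and Example 1

Let $m=\lfloor K_s/d\rfloor-1\ge K_s/(3d)$. Choose $d$ disjoint groups of $m+1$ indices in $\{1,\dots,K_s\}$, and a leader in each group.

We define a binary $K_s\times K_r$ matrix $H$. For $k\le K_s$, its $k$th column is $e_k+e_l$ if $k$ belongs to a group with leader $l\ne k$, and $e_k$ otherwise. These $K_s$ columns are linearly independent, so the rows of $H$ are distinct. Since $K_r\le2^{K_s}$, the remaining columns can be chosen so that all columns are distinct. Then $B(k,l)=1/4+\delta H(k,l)$ has separation $\delta$.

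Keep the true sender labels. Cut the receiver community of each leader into $m$ nearly equal pieces, and add one piece to the receiver community of each other member $k$ of its group. Call the enlarged class $\mathcal C_k$.

The columns of $\Theta$ in $\mathcal C_k$ agree outside the $k$th sender community $\mathcal S_k$. Hence $M$ is supported on the rectangles $\mathcal S_k\times\mathcal C_k$, which share no row or column. On each rectangle $\Theta$ equals $1/4+\delta$, except in the at most $Cn/(K_rm)$ added columns, where it equals $1/4$. The squared Frobenius norm of $M$ on the rectangle is therefore at most
$$C\delta^2\,\frac{n}{K_s}\,\frac{n}{K_rm}=\frac{Cn\lambda_n}{m}.$$

By Lemma 2 below, $\bar R-R$ is supported on the same rectangles. Its spectral norm is the largest of its spectral norms on them, which is at most $C\sqrt{\lambda_n/m}$. Lemma 2 now gives the theorem. Example 1 is the same calculation with $H=[\,I\ \ 0\,]$ and $m=K$. ∎

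### Proof of Corollary 1

The types in Definition 2 satisfy $k_sk_r\le K_{\max}^2\le n$. In part 1 we have $r+\log K_{\max}\le2K_{\min}$, so (2) is sufficient by Theorem 1. If (2) fails, Theorem 2 with $d=1$ bounds the statistic from above in probability along a subsequence.

In part 2, Assumption 4 says that $\lambda_n\gg K_{\max}/K_{\min}$. If $K_{\min}^2=O(K_{\max})$, this gives $\lambda_n\gg\sqrt{K_{\max}}\ge c(r+\log K_{\max})$, and Theorem 1 applies. If $K_{\min}^2/K_{\max}\to\infty$, then $K_{\max}\le2^{K_{\min}}$ eventually. Apply Theorem 2 with $d=1$ and $n\delta^2=\omega_nK_{\max}^2$, where $\omega_n\to\infty$ so slowly that $\delta\to0$ and $\omega_nK_{\max}/K_{\min}^2\to0$. ∎

### Proof of Remark 2

Here $P=Q$. The bound $e^{-t^2}$ in Step 2 holds for symmetric $A$ as well. Lei's block means omit the diagonal. This changes $\hat\Theta$ by an element of $\mathcal L$ with Frobenius norm at most $\sqrt{k_s}$, so (4) still holds. The identity in Step 3 then holds over the off-diagonal entries of each block, and the diagonal contributes at most $C\sqrt n$. The rest of the proof of Theorem 1 is unchanged.

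In the example, $M$ is supported on the $K-1$ diagonal blocks. Each has at most $Cn^2/K^3$ entries with a guest index, so $M$ has squared Frobenius norm at most $C\delta^2n^2/K^3$ on it. The proof of Lemma 2 applies, with $\|R\|=2+o_P(1)$ supplied by equation (5) of Lei (2016). ∎

### A.1. Useful lemmas

The first lemma combines the usual resolvent criterion for outliers (see Bloemendal et al., 2016) with concentration.

**Lemma 1.** *Let $\Xi$ be an $n\times n$ matrix with independent entries of mean 0 and variance 1, bounded by a constant $C_1$. Let $G$ be a nonrandom $n\times n$ matrix with rank at most $n^{1/4}$ and $\|G\|^2\le3n/2$. For $n\ge n_0(C_1)$ and $t\ge0$,*
$$\mathbb P\big(\|\Xi^\top\Xi+G^\top G\|^{1/2}>2\sqrt n+1+t\big)\le4e^{-t^2/(16C_1^2)}.$$

*Proof.* Put $z=4+n^{-1/2}$ and $J=zI-\Xi^\top\Xi/n$. We use two results of Bloemendal et al. (2014, Theorems 2.5 and 2.10 and Remark 2.7). Each holds with probability at least $1-n^{-10}$ for large $n$.

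- The matrix $J$ is positive definite.
- For fixed unit vectors $u,v$, we have $|u^\top J^{-1}v-\varrho\,u^\top v|\le n^{-1/3}$.

Here
$$\varrho=\frac1{2\pi}\int_0^4\frac{1}{z-x}\sqrt{\frac{4-x}{x}}\,dx\le\frac12.$$

Apply the second result to an orthonormal basis of the row space of $G$. With probability greater than $1/2$, the compression of $J^{-1}$ to that space has norm at most $1/2+n^{-1/12}<2/3$. Then $\|GJ^{-1}G^\top\|<n$, so $nJ-G^\top G$ is positive definite. Hence $\psi(\Xi)=\|\Xi^\top\Xi+G^\top G\|^{1/2}$ has median at most $\sqrt{zn}\le2\sqrt n+1$.

The function $\psi$ is the spectral norm of $\Xi$ stacked on $G$, so it is convex and 1-Lipschitz. By Talagrand (1996, Theorem 6.6), such a function exceeds its median by $t$ with probability at most $4e^{-t^2/(16C_1^2)}$. ∎

**Lemma 2.** *Let Assumptions 1–3 hold. Let $h$ be a nonrandom labeling in which every class contains a whole true community. Define $R$ and $\bar R$ by (1), with $\Theta$ and $P\Theta Q$ respectively in place of $\hat\Theta$. Then $|\bar R(i,j)-R(i,j)|\le Cn^{-1/2}|M(i,j)|$ for all $i,j$, and*
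$$\hat T_n(h)\le\|\bar R-R\|+O_P\big(\sqrt{K_sK_r/n}\big).$$

*Proof.* For $x\in\{0,1\}$, the map $t\mapsto(x-t)w(t)$ is Lipschitz on $[\eta/2,1-\eta/2]$. This gives the first claim.

Next, $\mathbb E\|P(A-\Theta)Q\|_F^2\le2K_sK_r$, and every block has at least $c_0^2n^2/(K_sK_r)$ entries. Hence $\|\hat\Theta-P\Theta Q\|_\infty=O_P(K_sK_r/n)=o_P(1)$. The Lipschitz bound then yields $\|\hat R-\bar R\|_F=O_P(\sqrt{K_sK_r/n})$.

Finally, fill the diagonal of $\sqrt{n-1}\,R$ with independent random signs and apply Lemma 1 with $G=0$. This gives $\|R\|\le2+O_P(n^{-1/2})$. ∎

## Appendix B. Proofs for sequential estimation

### Proof of Theorem 3

For the true labeling, $\bar R=R$, so Lemma 2 shows that the true pair passes the test w.h.p. On this event the output passes the test and satisfies $\hat K_s+\hat K_r\le K_s+K_r$. Its total error is then at most twice its deficit $d$. Since $\sigma_1(\hat R)\le3$ at the output, Theorem 1 gives $c_0\sqrt{d\lambda_n}\le3\sqrt{2r}+C\sqrt{\log K_{\max}}$. ∎

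### Proof of Theorem 4

We choose a large integer $q$ depending on $\varepsilon$, then a large integer $\beta>108$ depending on $q$, and let $m\to\infty$. Set
$$K=K_s=2m+1,\qquad K_r=5m+1,\qquad n=(2m+1)(5\beta m+1)m^q.$$
Thus $\kappa=1/(q+2)$, and $\log n\le(q+3)\log m$ for large $m$.

The symbol $O^*(y)$ denotes a number, vector or matrix of norm at most $m^Cy$ for large $m$, where the exponent $C$ does not depend on $q$ or $\beta$. Only finitely many such exponents occur. We take $q$ so large that every $O^*(n^{-1/2})$ below is less than $m^{-20}$, and every $O^*(n^{-1/4})$ is less than $n^{-\varepsilon}$.

**Step 1: The model.** The sender communities $\mathcal S_1,\dots,\mathcal S_K$ have size $a=n/K$. Let $\Pi$ be the projection onto vectors that are constant on each of them. Put
$$u_0=n^{-1/2}\mathbf 1,\qquad u_k'=(\mathbf 1_{\mathcal S_{2k-1}}-\mathbf 1_{\mathcal S_{2k}})/\sqrt{2a}\quad(1\le k\le m).$$
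Complete these with $u_1,\dots,u_m$ to an orthonormal basis of the range of $\Pi$. Let $U_*=[u_0,u_1,\dots,u_m,u_1',\dots,u_m']$, and let $e_0,e_k,e_k'$ be the matching coordinate vectors of $\mathbb R^K$. The $K$ distinct rows of $U_*$ are orthogonal and have length $a^{-1/2}$.

Set
$$b_0=\frac{n}{5\beta m+1},\quad b=\beta b_0,\quad s=25\sqrt{\log n},\quad\Gamma=\frac{\sqrt n}{m^{11}},\quad\Gamma'=\frac{\sqrt n}{m}.$$
Define $\Theta=\frac12U_*X$, where the columns $x_j$ of $X$ are as follows.

| Receiver community | Size | $x_j-\sqrt n\,e_0$ |
|---|---|---|
| guest $\mathcal T_0$ | $b_0$ | $0$ |
| host $\mathcal T_k$, $1\le k\le m$ | $b$ | $se_k+me_k'$ |
| $4m$ anchors $\mathcal T_{m+1},\dots,\mathcal T_{5m}$ | $b$ each | $\pm\Gamma e_k$ and $\pm\Gamma'e_k'$, $1\le k\le m$ |

The matrix $X$ has rank $K$. The entries of $\Theta$ are within $\Gamma'/(2\sqrt a)\le m^{-1/2}$ of $1/2$. So Assumptions 1–3 hold, with $c_0=1/\beta$.

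We next compute the separation.

- Two distinct guest or host columns are at $\ell_\infty$ distance $m/\sqrt{8a}+O(s/\sqrt a)$, because the $u_k'$ have disjoint supports. This is $O^*(n^{-1/2})$.
- An anchor column is at $\ell_\infty$ distance at least $\Gamma/(4\sqrt n)\ge m^{-12}$ from the column of any other community.
- Two distinct rows of $U_*$ differ by at least $\sqrt{2/n}$ in some coordinate other than $0$. An anchor for that coordinate separates the corresponding rows of $\Theta$ by at least $m^{-12}$.

Hence $n\delta_n^2=(1+o(1))Km^2/8=(1+o(1))K^3/32$, and Assumption 4 holds.

**Step 2: The noise.** Let $A^\circ$ be $A$ with its diagonal filled by independent $\mathrm{Bernoulli}(\Theta(i,i))$ variables. Put $D=A^\circ-A$, $E=A^\circ-\Theta$ and $Z=2U_*^\top E$. Write $E_j$ and $z_j$ for the columns of $E$ and $Z$. W.h.p. $\|E\|\le C\sqrt n$.

The $z_j$ are independent, and identically distributed within each community. They are centered, with covariance at most $I$. For $|u|\le1$, Hoeffding's inequality gives $\mathbb P(\langle z_j,u\rangle>t)\le e^{-t^2/2}$. The following hold w.h.p.

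- **(N1)** $\|z_j\|_\infty\le2\sqrt{\log n}$ for all $j$.
- **(N2)** In each $\mathcal T_l$, the average of $z_j$ is $O^*(n^{-1/2})$, and the average of $z_jz_j^\top$ has norm at most $1+O^*(n^{-1/2})$.
- **(N3)** In each $\mathcal T_l$, and for every intersection $H$ of at most $m$ half-spaces, the fraction of nodes with $z_j\in H$ is within $O^*(n^{-1/2})$ of $\mathbb P(z_j\in H)$. In $\mathcal T_0$ it is also within $O^*(n^{-1/2})$ of the standard Gaussian measure of $H$.

(N1) is a union bound. (N2) follows from Chebyshev's inequality applied to each entry.

For (N3), these sets cut at most $S(\ell)=(\ell+1)^{m(K+1)}$ subsets out of $\ell$ points. By Vapnik and Chervonenkis (1971), a deviation larger than $t$ in a sample of size $\ell$ has probability at most $4S(2\ell)e^{-\ell t^2/8}$.

The Gaussian comparison uses Bentkus (2005). If a sum of independent centered vectors $Y_i\in\mathbb R^K$ has covariance $I$, then its law differs from the standard Gaussian law on convex sets by at most $CK^{1/4}\sum_i\mathbb E|Y_i|^3$. A guest vector $z_j$ is the sum of the rows of $U_*$ with independent random signs, so this error is $CK^{1/4}na^{-3/2}=O^*(n^{-1/2})$.

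**Step 3: The singular vectors.** Let $X^0$ be $X$ with its host columns replaced by $\sqrt n\,e_0$. Its rows are orthogonal, so $X^0=\Lambda V_0^\top$ with
$$\Lambda=\operatorname{diag}\big(n,\ \sqrt{2b}\,\Gamma I_m,\ \sqrt{2b}\,\Gamma'I_m\big),\qquad V_0^\top V_0=I.$$
We have $\Lambda^{-1}=O^*(n^{-1})$, the rows of $V_0$ are $O^*(n^{-1/2})$, and $2A=U_*\Lambda V_0^\top+O^*(\sqrt n)$.

At both pairs $(K,K_r)$ and $(K,K_r-1)$, spectral clustering uses the rank-$K$ truncated singular value decomposition $U\Sigma V^\top$ of $2A$. Weyl's inequality gives $\Sigma^{-1}=O^*(n^{-1})$. From $V=2A^\top U\Sigma^{-1}$ we get $(I-V_0V_0^\top)V=O^*(n^{-1/2})$. From $U=2AV\Sigma^{-1}$ and $(I-\Pi)\Theta=0$ we then get
$$U_\perp:=(I-\Pi)U=2(I-\Pi)(E-D)V\Sigma^{-1}=(I-\Pi)EV_0L_0+O^*(n^{-1}),\tag{5}$$
where $L_0=2V_0^\top V\Sigma^{-1}=O^*(n^{-1})$.

*Senders.* By Hoeffding's inequality, w.h.p. all entries of $(I-\Pi)EV_0$ are $O(\sqrt{\log n})$. So every row of $U_\perp$ is $O^*(n^{-1})$. Write $U=U_*L_1+U_\perp$ with $L_1=U_*^\top U$. Since $L_1^\top L_1=I-U_\perp^\top U_\perp$, the singular values of $L_1$ tend to one.

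Thus the rows of $U$ lie within $O^*(n^{-1})$ of $K$ points, one per community, that are at least $a^{-1/2}$ apart. The optimal $k$-means cost is $O^*(n^{-1})$. If one of these points had no center within $a^{-1/2}/10$, the cost would be at least $1/400$. So each has exactly one such center, and the sender labels are exact.

*Receivers.* Consider $V_0^\top E^\top(I-\Pi)E_j=\sum_lV_0(l,\cdot)^\top E_l^\top(I-\Pi)E_j$. The term $l=j$ is $O^*(\sqrt n)$ because $|E_j|^2\le n$. By Hoeffding's inequality conditional on $E_j$, the remaining sum is $O^*(\sqrt n)$ for all $j$, w.h.p. Hence (5) gives $U_\perp^\top A_j=O^*(n^{-1/2})$ for every column $A_j$ of $A$. Also $2U_*^\top A_j=x_j+z_j+O^*(n^{-1/2})$. Therefore
$$V^\top=2\Sigma^{-1}U^\top A=LY,\qquad L=\Sigma^{-1}L_1^\top,$$
where $Y$ has columns $x_j+z_j+\epsilon_j$ with $\max_j|\epsilon_j|=O^*(n^{-1/2})$.

Since $V^\top V=I$, we have $L^\top L=(YY^\top)^{-1}$. Since $\Lambda^{-1}Y=V_0^\top+O^*(n^{-1/2})$, this equals $\Lambda^{-1}\Psi^2\Lambda^{-1}$ for a symmetric matrix $\Psi=I+O^*(n^{-1/2})$. Isometries and dilations do not affect $k$-means, so we may replace the rows of $V$ by
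$$p_j=\Phi\,(x_j-\sqrt n\,e_0+z_j+\epsilon_j),\qquad\Phi=\sqrt{2b}\,\Gamma\,\Psi\Lambda^{-1}.\tag{6}$$

The matrix $\Phi$ is invertible. It is within $2m^{-10}$ of the projection $\Phi_0$ onto the span of $e_1,\dots,e_m$. Consequently, for $j\in\mathcal T_l$,
$$p_j=\mu_l+\xi_j,\qquad|\xi_j-\Phi_0z_j|\le m^{-8}.\tag{7}$$
Here $\mu_0=0$, and $\mu_k=se_k$ for the hosts. The anchor points $\mu_l$ are $\pm\Gamma\Psi e_k$ and $\pm\Gamma\Psi e_k'$. Each of them is at least $\Gamma/2$ from all the other points $\mu_{l'}$.

Let $l\ne l'$ be guest or host indices and let $j\in\mathcal T_l$. By (N1), $p_j$ is within $3\sqrt{m\log n}$ of both $\mu_l$ and $\mu_{l'}$, and
$$|p_j-\mu_{l'}|^2-|p_j-\mu_l|^2\ge s^2/2.$$
Moving either point by $\sqrt{\log n/m}$ changes its squared distance to $p_j$ by at most $7\log n$. We obtain:

> $(\ast)$ Such a node $j$ is closer to any center within $\sqrt{\log n/m}$ of $\mu_l$ than to any center within $\sqrt{\log n/m}$ of $\mu_{l'}$.

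**Step 4: Locating the optimal centers.** Take an optimal clustering of the $p_j$ into $k_r\in\{K_r-1,K_r\}$ classes. Each center is the mean of its class, and each node is assigned to a nearest center.

Call $j$ *regular* if $|\langle\xi_j,v\rangle|\le s|v|/24$ for every vector $v=\gamma-\mu_l$, where $\gamma$ ranges over the centers and $l$ over all communities. There are at most $K_r^2$ such vectors. By (7), (N3) and the tail bound in Step 2, the fraction of irregular nodes in each community is $O^*(n^{-1/2})\le m^{-20}$. The dependence of the centers on the data is harmless, because (N3) is uniform.

The *excess* of $j\in\mathcal T_l$ at a center $\mu_l+v$ is
$$|p_j-\mu_l-v|^2-|\xi_j|^2=|v|^2-2\langle\xi_j,v\rangle.$$
It is always at least $-|\xi_j|^2\ge-m^2$. For regular $j$, it is at least $|v|^2/2$ if $|v|\ge s/6$, and at most $s^2/24$ if $|v|<s/6$.

Let $\rho_l$ be the distance from $\mu_l$ to the nearest center, and let $\nu_l$ be the number of centers within $s/3$ of $\mu_l$. These balls are disjoint, so $\sum_l\nu_l\le k_r$. Up to an error of $|\mathcal T_l|m^{-7}$, the total excess of $\mathcal T_l$ obeys the following lower bounds.

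- If $\rho_l\ge s/6$, it is at least $\frac12|\mathcal T_l|\min(\rho_l,s/3)^2$.
- If $\rho_l<s/6$ and $\nu_l=1$, every regular node chooses the nearby center, since $s^2/24<s^2/18$. By (N2) and (7), the total is at least $|\mathcal T_l|\rho_l^2$.
- If $\nu_l\ge2$, use $|v|^2-2\langle\xi_j,v\rangle\ge-\langle\xi_j,v/|v|\rangle^2$ for the nearby centers. By (N2), each of them contributes at least $-2|\mathcal T_l|$. The total is at least $-2\nu_l|\mathcal T_l|\ge-4b(\nu_l-1)$.

Since $nm^{-7}\le b_0m^{-5}$, the total excess $\mathcal E$ of the clustering satisfies
$$\mathcal E+b_0m^{-5}\ge\frac12\sum_{l:\,\nu_l\le1}|\mathcal T_l|\min(\rho_l,s/3)^2-4b\sum_l(\nu_l-1)_+.\tag{8}$$
If $\omega$ communities have $\nu_l=0$, then $\sum_l(\nu_l-1)_+\le k_r-K_r+\omega$.

*The case $k_r=K_r$.* Comparison with the centers $\{\mu_l\}$ gives $\mathcal E\le0$. The right side of (8) is at least $\omega b_0(s^2/18-4\beta)$, and $s\to\infty$, so $\omega=0$. Hence every $\nu_l$ equals 1, and (8) gives $\rho_l^2\le2m^{-5}$. Each anchor forms its own class because $\Gamma\gg m$. The guest and hosts are recovered by $(\ast)$. This proves part 1.

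*The case $k_r=K_r-1$.* Comparison with the centers $\{\mu_l:l\ne0\}$, with all guests sent to $\mu_1$, gives $\mathcal E\le b_0(s^2+1)$. Let $\omega'$ count the communities $l\ne0$ with $\nu_l=0$. Then $\sum_l(\nu_l-1)_+\le\omega-1\le\omega'$, and (8) yields
$$b_0(s^2+2)\ge\omega'b\,(s^2/18-4).$$
So $\omega'=0$. Every community other than the guest therefore has exactly one nearby center $\gamma_l$, and there are no other centers. Using (8) again,
$$\rho:=\max_{1\le k\le m}|\gamma_k-se_k|\le s\sqrt{3/\beta}<s/6.\tag{9}$$
Each anchor forms its own class, regular host nodes join their own host center, and every guest joins some host center. Steps 5–7 concern this case.

**Step 5: The guests are spread evenly.** For a standard Gaussian vector $g\in\mathbb R^m$ and $t\ge0$,
$$\mathbb P\big(g_1\ge\max_lg_l-t\big)=\mathbb E\big[e^{tg_1-t^2/2}\,\mathbb 1\{g_1=\max_lg_l\}\big]=\frac1m\,\mathbb Ee^{t\max_lg_l-t^2/2}\le\frac{e^{t\sqrt{2\log m}}}{m}.$$
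The three steps use a shift of $g_1$, symmetry, and Gaussian concentration of the maximum.

Write $\gamma_k=se_k+v_k$. For a guest $j$,
$$|p_j-\gamma_k|^2=|p_j|^2+s^2-2s\langle p_j,e_k\rangle+\big(2s\langle v_k,e_k\rangle+|v_k|^2-2\langle p_j,v_k\rangle\big).$$
If $j$ is regular, the last bracket is at most $3s\rho$ in absolute value. A regular guest can thus join host $k$ only if
$$\langle z_j,e_k\rangle\ge\max_{1\le l\le m}\langle z_j,e_l\rangle-3\rho-2m^{-8}.$$
Let $f$ be the largest fraction of the guests that join a single host. By (N3),
$$f\le m^{-1}\exp\big((3\rho+2m^{-8})\sqrt{2\log m}\big)+2m^{-20}.\tag{10}$$

Conversely, $v_k$ is the average of $p_j-se_k$ over a class of at least $b/2$ nodes. By (N2), (7) and the bound on irregular nodes, the host nodes in that class contribute a sum of norm at most $bm^{-7}$. Each guest contributes at most $3\sqrt{m\log n}$. Hence
$$\rho\le6\beta^{-1}f\sqrt{m\log n}+2m^{-7}.\tag{11}$$

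Since $s\le25\sqrt{(q+3)\log m}$, we can fix $\beta$ so large that (9) and (10) give $f\le2m^{-3/4}$. Then (11) gives $\rho=O(m^{-1/4}\sqrt{\log n})$. A second use of (10) gives $f\le2/m$, and a second use of (11) gives $\rho\le\sqrt{\log n/m}$. By $(\ast)$, all host nodes are now labeled correctly.

So the labeling $\hat h$ returned at $(K,K_r-1)$ is correct except on the guests, and each host class receives at most $2b_0/m$ guests.

**Step 6: A small family contains $\hat h$.** For distinct hosts $k,l$, consider the open half-space
$$H_{kl}=\{z:|\Phi z-\gamma_k|<|\Phi z-\gamma_l|\}.$$
By (N3), only $O^*(\sqrt n)$ guests have $z_j$ within $\max_i|\epsilon_i|$ of the boundary of some $H_{kl}$. By (6), the label of any other guest is the unique $k$ with $z_j\in\bigcap_{l\ne k}H_{kl}$.

Let $\mathcal H$ consist of all labelings that are correct off $\mathcal T_0$, send every guest to a host, and admit such a description for *some* half-spaces $H_{kl}$, with at most $m^C\sqrt n$ exceptions. For a suitable absolute $C$, we have $\hat h\in\mathcal H$ w.h.p.

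The family $\mathcal H$ depends only on $Z$, and hence only on $\Pi A^\circ$. Each half-space cuts the guests in at most $(n+1)^{K+1}$ ways, so
$$\log|\mathcal H|\le m^2(K+1)\log(n+1)+m^C\sqrt n\,\log(nm+1)=O^*(\sqrt n).\tag{12}$$

**Step 7: The residual matrix.** Suppose each column of a matrix $W$ is constant on sender communities. Then entrywise multiplication by $W$ commutes with $\Pi$. Splitting any matrix $F$ into its $K$ row blocks also gives
$$\|W\circ F\|\le\sqrt K\,\|W\|_\infty\|F\|.\tag{13}$$
Let $W_0=w(\Theta)$, entrywise. For $h\in\mathcal H$ with column projection $Q_h$, put
$$G_h=W_0\circ\big(\Pi A^\circ(I-Q_h)\big)=\tfrac12W_0\circ\big(U_*(X+Z)(I-Q_h)\big).$$
Then $\Pi G_h=G_h$, so $G_h$ has rank at most $K$.

*The norm of $G_{\hat h}$.* The matrix $X(I-Q_{\hat h})$ vanishes on the anchors. On the class of host $k$ it is supported on the two rows $e_k,e_k'$. These rectangles share no row or column, so Step 5 gives
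$$\|X(I-Q_{\hat h})\|^2\le(s^2+m^2)\,2b_0/m\le n/\beta\le n/100.$$
By (N2), $\|Z\|\le(1+o(1))\sqrt n$. Also $\|W_0-2\mathbf 1\mathbf 1^\top\|_\infty=O(1/m)$. So (13) gives $\|G_{\hat h}\|\le(1.1+o(1))\sqrt n$, and $\|G_{\hat h}\|^2\le3n/2$.

*Removing the estimated weights.* For $\hat h$, (N1) and Step 5 give $\|\hat\Theta-\Theta\|_\infty=O^*(n^{-1/2})$, and hence $\|A-\hat\Theta\|=O^*(\sqrt n)$. By (13), replacing $w(\hat\Theta)$ by $W_0$ changes $N$ by $O^*(1)$. So does restoring the diagonal and replacing $A$ by $A^\circ$. Thus
$$N=(I-\Pi)(W_0\circ E)+G_{\hat h}+O^*(1).\tag{14}$$

*Resampling the block sums.* We may generate $A^\circ$ as follows. Independently for each cell $\mathcal S_k\times\{j\}$, draw a uniform ordering of $\mathcal S_k$ and two $\mathrm{Binomial}(a,B(k,g^r(j)))$ variables $\ell,\ell'$, all independent. Give $A^\circ$ ones in the first $\ell$ positions of the cell, and give a second matrix $A'$ ones in the first $\ell'$ positions.

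Then $A'$ has the law of $A^\circ$ and is independent of $\Pi A^\circ$. The matrix $\Xi=W_0\circ(A'-\Theta)$ satisfies the hypothesis of Lemma 1, and
$$(I-\Pi)(W_0\circ E)=(I-\Pi)\Xi+\Delta,\qquad\Delta=(I-\Pi)\big(W_0\circ(A^\circ-A')\big).$$

W.h.p. $|\ell-\ell'|\le2\sqrt{a\log n}$ in all cells. Condition on such values. In each cell, $A^\circ-A'$ is then, up to sign, the indicator of a uniform subset of size $|\ell-\ell'|$. So the columns $\Delta_j$ are independent and centered, with $|\Delta_j|^2=O^*(\sqrt n)$. By exchangeability, $\mathbb E\Delta_j\Delta_j^\top$ is block diagonal, and each block is a multiple of a projection of rank $a-1$. Its norm is therefore $O^*(n^{-1/2})$.

The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) bounds a sum of independent centered $n\times n$ matrices $F_j$ by $C(\sqrt{v\log n}+M_0\log n)$ w.h.p. Here $M_0$ bounds every $\|F_j\|$, and $v$ bounds both $\|\sum_j\mathbb EF_jF_j^\top\|$ and $\|\sum_j\mathbb EF_j^\top F_j\|$. Writing $\Delta$ as the sum of its single-column matrices, we may take $M_0=O^*(n^{1/4})$ and $v=O^*(\sqrt n)$. Hence $\Delta=O^*(n^{1/4})$ w.h.p.

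*The final bound.* The matrices $(I-\Pi)\Xi$ and $G_{\hat h}$ have orthogonal column spaces, and $\Xi^\top(I-\Pi)\Xi\preceq\Xi^\top\Xi$. So (14) gives
$$\|N\|\le\|\Xi^\top\Xi+G_{\hat h}^\top G_{\hat h}\|^{1/2}+O^*(n^{1/4}).$$
Conditioning on $\Pi A^\circ$ fixes $\mathcal H$ and every $G_h$, and leaves the law of $\Xi$ unchanged. Apply Lemma 1 to each $h\in\mathcal H$ with $\|G_h\|^2\le3n/2$, and take a union bound using (12). W.h.p. the first term is at most $2\sqrt n+O^*(n^{1/4})$ for all these $h$, including $\hat h$. Therefore
$$\hat T_n(\hat h)\le O^*(n^{-1/4})<n^{-\varepsilon},$$
which proves part 2.

**Step 8: The sequential estimators.** By part 2, DiGoF stops at or before $(K_s,K_r-1)$.

The pair just before that one is $(K_s-1,K_r)$, which lacks a sender community. The rows of $B$ are at least $m^{-12}$ apart, and (3) uses only the separation on the deficient side. So the proof of Theorem 1 shows that the statistic at this earlier pair diverges. Since $|\hat T_n(\hat h)|\le2$, the ratio at $(K_s,K_r-1)$ exceeds any fixed $\tau$ w.h.p. Thus RDiGoF also stops at or before that pair. ∎
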